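\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\El}{\check{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Cy}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\bar\sigma}
\newcommand{\nm}[1]{[\![#1]\!]}

\begin{document}

\title{Type-II backward stochastic Volterra integral equations under volatility ambiguity: density of $M$-solutions and an exact uniqueness criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study Type-II backward stochastic Volterra integral equations driven by a one-dimensional $G$-Brownian motion with $0<\us<\os$. The generator is deterministic, continuous, Lipschitz in $(Y(s),Z(s,t))$ and independent of $Z(t,s)$. If it is the sum of a function of $Y(s)$ and a function of $Z(s,t)$ which is bi-Lipschitz for $s$ near the terminal time, then for every mean-square continuous free term the adapted $M$-solutions exist and are dense in $M_G^2$. Without this structure, bounded uniformly continuous data on a grid of $N$ dates have exactly one solution on the same grid. The stability constant is $\exp(O(\sqrt N))$, and this order is optimal. Finally, let $\omega(N)\ge2\log N$ be nondecreasing, and consider the processes which can be approximated on $N$ dates with error $O(e^{-\omega(N)})$ in $L^1(dt;L^\infty)$. Uniqueness holds in this class, for all such generators and all free terms, if and only if $\sum_N(\omega(N)/N)^2=\infty$.

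\section{Introduction}

Let $W$ be a Brownian motion on a complete probability space. The adjoint equation of a controlled stochastic Volterra integral equation is a backward stochastic Volterra integral equation (BSVIE) of the form
\begin{equation}\label{yong}
Y(t)=\psi(t)+\int_t^Tg(t,s,Y(s),Z(s,t))ds-\int_t^TZ(t,s)dW_s .
\end{equation}
It is said to be of Type II because the generator contains $Z(s,t)$ with $s>t$. The equation alone does not determine these values. Yong \cite{Y06,Y08} studied such equations, introduced the $M$-condition
\begin{equation}\label{yongM}
Y(t)=E[Y(t)]+\int_0^tZ(t,s)dW_s,
\end{equation}
and proved that a Lipschitz equation has a unique adapted $M$-solution. Type-I equations, which do not contain $Z(s,t)$, go back to Lin \cite{Lin}. Markovian $M$-solutions were represented by parabolic systems in \cite{WY}, and general filtrations were treated in \cite{Pop}.

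Peng's $G$-expectation $\E$ \cite{Peng} describes a noise whose volatility is only known to lie in an interval $[\us,\os]$. The martingale decomposition in this framework is due to \cite{STZ,Song}. Backward equations were solved in \cite{HJPS}, and systems with diagonal generators in \cite{Liu}. Forward Volterra equations were studied in \cite{ZLH,LZ}, and Type-I backward equations in \cite{ZH1}. Recently Zhao and Hu \cite{ZH} proved a maximum principle for Volterra equations driven by $G$-Brownian motion. Their adjoint equation is of Type II, but it is solved only under one reference probability, which depends on the optimal control. This raises the question whether Type-II equations can be solved in the $G$-framework itself, as forward and Type-I equations can. We know of no earlier result on this question.

In this paper we answer it for the direct analogue of (\ref{yong})--(\ref{yongM}):
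\begin{align}
Y(t)&=\psi(t)+\int_t^Tg(t,s,Y(s),Z(s,t))ds-\int_t^TZ(t,s)dB_s-\bigl(K(t,T)-K(t,t)\bigr),\label{eq}\\
Y(t)&=\E[Y(t)]+\int_0^tZ(t,s)dB_s+K(t,t).\label{M}
\end{align}
Here $B$ is a one-dimensional $G$-Brownian motion with $0<\us<\os$, the process $Y$ is $\R^n$-valued, and each $K(t,\cdot)$ is a nonincreasing $G$-martingale. The generator $g$ is deterministic, continuous and Lipschitz in its last two variables. We obtain three results.

\begin{enumerate}
\item[(1)] Let $g=f(t,s,y)+a(t,s,z)$, where $a(t,s,\cdot)$ is bi-Lipschitz for $s$ near $T$, and let $\psi$ be mean-square continuous. Then $M$-solutions exist and are \emph{dense in $M_G^2$}. Any adapted $L_G^4$-continuous process can be prescribed as $Y$ on $[0,T-\varepsilon]$ (Theorem \ref{dense}). For $g=z$ and $\psi=0$, the continuous solutions with finite moments of all orders are already dense (Theorem \ref{regular}). This holds however small $\os-\us$ is, whereas for $\us=\os$ the only solution is zero.
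\item[(2)] For bounded uniformly continuous data on a grid of $N$ dates, there is exactly one $M$-solution on that grid. The stability constant is at most $Ce^{C\sqrt N}$, and $\sqrt N$ is the optimal order. Existence and uniqueness extend to bounded data and to solutions which can be approximated on grids faster than every $e^{-c\sqrt N}$ (Theorems \ref{wp} and \ref{lower}).
\item[(3)] Let $\omega(N)\ge2\log N$ be nondecreasing. Among the processes which can be approximated on $N$ dates with error $O(e^{-\omega(N)})$ in $L^1(dt;L^\infty)$, uniqueness holds for all $(\psi,g)$ \emph{if and only if}
\begin{equation}\label{crit}
\sum_{N\ge1}\Bigl(\frac{\omega(N)}N\Bigr)^2=\infty
\end{equation}
(Theorem \ref{exact}). For $\omega(N)\sim\sqrt N(\log N)^{-\gamma}$ this means $\gamma\le1/2$.
\end{enumerate}

Thus the $M$-condition, which restores uniqueness in the classical theory, does so under volatility ambiguity only in a very small class. These results do not affect the maximum principle of \cite{ZH}, whose adjoint equation is a classical one and also contains the density of $\langle B\rangle$. They show that the Type-II theory used there under a reference probability has no direct counterpart under $\E$.

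The obstruction is the failure of Fubini's theorem. Condition (\ref{M}) involves a separate worst-case measure for each $t$. Suppose that $Y$ is a narrow peak whose position is selected by the earlier quadratic variation. Then $\E\int|Y(t)|^2dt$ is small, while $\E[Y(t)]$ equals the height of the peak for every $t$. Such a peak can carry an arbitrary integrand $Z$, and successive corrections near $T$ give (1). In the other direction, a gradient estimate for differences of solutions of the $G$-heat equation limits the amplification that $N$ dates can produce. That estimate uses Kruzhkov's doubling of variables \cite{Kr,AC}. The form of (3) is modelled on T\"acklind's uniqueness classes for the heat equation \cite{Ta} and on Beurling's quasianalytic classes defined by approximation \cite{Be}.

Section 2 collects the tools, and Section 3 formulates the problem. Result (1) is proved in Section 4, and results (2) and (3) in Section 5.

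\section{Preliminaries}

\subsection{$G$-expectation}

We use the notation of \cite{Peng}. Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R)$, and let $G(x)=\frac12(\os^2x^+-\us^2x^-)$ with $0<\us<\os$. The space $L_G^p(\Omega_t)$ is the completion of the bounded Lipschitz cylinder functions $Lip(\Omega_t)$ under $\|\xi\|_p=\E[|\xi|^p]^{1/p}$. The spaces $M_G^p$ and $H_G^1$ are the completions of the adapted step processes $M_G^0$ under $\E[\int_0^T|\eta|^pdt]^{1/p}$ and $\E[(\int_0^T|\eta|^2dt)^{1/2}]$.

We write $\|\cdot\|$ for the norm of $M_G^2$ and $\|\xi\|_\infty$ for the least quasi-sure bound of $|\xi|$, and we put $\El[\xi]=-\E[-\xi]$. The space $\R^n$ carries the maximum norm, and $\E_t$ acts componentwise. The letter $C$ denotes a constant which may change from line to line.

By \cite{DHP}, $\E=\max_{P\in\mathcal P}E_P$ for a weakly compact set $\mathcal P$. This set contains the law of $\int\sigma(t)dW_t$ for each deterministic step function $\sigma$ with values in $[\us,\os]$. For $\xi\in L_G^1$ the map $P\mapsto E_P[\xi]$ is continuous. Hence, if $\mathcal P_0$ is a countable dense subset of $\mathcal P$,
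\begin{equation}\label{count}
\|\xi\|_\infty=\sup_{P\in\mathcal P_0}\|\xi\|_{L^\infty(P)},\qquad \xi\in L_G^1(\Omega_T).
\end{equation}

\begin{theorem}[\cite{STZ,Song,HJPS}]\label{dec}
For $\xi\in L_G^2(\Omega_T)$ there are a unique $\D\xi\in H_G^1$ and a unique continuous nonincreasing $G$-martingale $K$ with $K_0=0$ such that
\[
\E_t[\xi]=\E[\xi]+\int_0^t\D_s\xi\,dB_s+K_t .
\]
The nonlinear map $\D$ sends $L_G^4$ into $M_G^2$, and
\begin{equation}\label{Dcont}
\|\D\xi-\D\xi'\|^2\le C\|\xi-\xi'\|_4(\|\xi\|_4+\|\xi'\|_4).
\end{equation}
\end{theorem}

Thus $\D\xi$ is the integrand of the semimartingale $\E_t[\xi]$ under every $P\in\mathcal P$. In particular, for bounded $\rho\ge0$ in $L_G^2(\Omega_r)$,
\begin{equation}\label{rules}
\D\xi=\D\E_r[\xi]\ \text{ on }[0,r],\qquad \D(\rho\xi)=\rho\,\D\xi\ \text{ on }[r,T].
\end{equation}

Let $r<r'$ and let $J$ be a compact interval. The \emph{signal on $[r,r']$ with range $J$} is the image $\vartheta$ of $\langle B\rangle_{r'}-\langle B\rangle_r$ under the increasing affine map of $[\us^2(r'-r),\os^2(r'-r)]$ onto $J$.

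\begin{lemma}\label{signal}
For $h\in C(J)$ the process $\E_t[h(\vartheta)]$ is continuous and nonincreasing. It equals $\max_Jh$ for $t\le r$ and $h(\vartheta)$ for $t\ge r'$.
\end{lemma}

\begin{proof}
The increments of $\langle B\rangle$ are independent of the past and maximally distributed \cite{Peng}. So for $t\in[r,r']$, $\E_t[h(\vartheta)]$ is the maximum of $h$ over the image of
\[
\langle B\rangle_t-\langle B\rangle_r+[\us^2(r'-t),\os^2(r'-t)].
\]
These intervals decrease continuously in $t$.
\end{proof}

\subsection{Cylinder random variables}

Let $\pi=\{0=t_0<\dots<t_N=T\}$ be a grid with $N$ cells, and set
\[
X_t^\pi=(B_{t_i\wedge t}-B_{t_{i-1}\wedge t})_{1\le i\le N}.
\]
Write $BUC$ for the bounded uniformly continuous functions, and put $\Cy_\pi(t)=\{f(X_t^\pi):f\in BUC(\R^N)\}$. For $t\in(t_{i-1},t_i]$, an element $\eta$ of $\Cy_\pi(t)$ is represented by a unique function of the first $i$ coordinates. The supremum norm of this function is $\|\eta\|_\infty$. Let $\varpi_h(\eta)$ be its modulus of continuity for the $\ell^1$ distance.

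For $t\in(t_{i-1},t_i)$ and $s>t$, put $\kappa_\pi(t,s)=(t_i\wedge s-t)^{-1/2}$. If an open interval $J$ meets $\nu$ cells, the Cauchy--Schwarz inequality gives
\begin{equation}\label{kappa}
\int_{J\cap[0,s)}\kappa_\pi(t,s)dt\le2\sqrt{\nu|J|}.
\end{equation}
Let $U_\tau f(x)=\E[f(x+B_\tau)]$. For $f\in BUC(\R)$, this is a classical solution of $u_\tau=G(u_{xx})$ for $\tau>0$ \cite{Peng}.

\begin{lemma}\label{grad}
Let $\eta,\eta'\in\Cy_\pi(s)$. Then $\D\eta$ has a version with $\D_t\eta\in\Cy_\pi(t)$ for all $t<s$, $t\notin\pi$, and the following estimates hold with $C$ independent of $\pi$.
\begin{enumerate}
\item[(i)] $\|\D_t\eta-\D_t\eta'\|_\infty\le C\kappa_\pi(t,s)\|\eta-\eta'\|_\infty$.
\item[(ii)] $\varpi_h(\D_t\eta)\le C\kappa_\pi(t,s)\varpi_h(\eta)$ and $\|\D_t\eta\|_\infty\le\liminf_{h\to0}\varpi_h(\eta)/h$.
\item[(iii)] If $\varpi_h(\eta)\le\lambda h$ for all $h$, then $\|\int_0^s\D_t\eta\,dB_t\|_\infty\le2\|\eta\|_\infty+C\lambda\sqrt N$.
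\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that
\begin{equation}\label{kr}
\|\partial_xU_\tau f-\partial_xU_\tau f'\|_\infty\le C\tau^{-1/2}\|f-f'\|_\infty .
\end{equation}
Put $\varepsilon=\|f-f'\|_\infty$. The difference $w=U_\tau f-U_\tau f'$ satisfies $w_\tau=\alpha(\tau,x)w_{xx}$ with $\us^2/2\le\alpha\le\os^2/2$. On $\{x>y\}$ consider
\[
V(\tau,x,y)=w(\tau,x)-w(\tau,y)-2\varepsilon\operatorname{erf}\frac{x-y}{2\us\sqrt\tau}.
\]
As a function of $(\tau,r)$ with $r=x-y>0$, the error function here is concave in $r$ and solves $u_\tau=\us^2u_{rr}$. Hence $V_\tau\le\alpha(\tau,x)V_{xx}+\alpha(\tau,y)V_{yy}$. The function $V$ is bounded, and its upper limit at the parabolic boundary is nonpositive. The maximum principle gives $V\le0$. Letting $y\uparrow x$, and then replacing $w$ by $-w$, we obtain (\ref{kr}).

\textbf{Step 2.} Let $t\in(t_{i-1},t_i)$ and $r=t_i\wedge s$. Then $\E_r[\eta]$ is represented by a function $f(x_1,\dots,x_i)$, and the map $\eta\mapsto f$ increases neither uniform distances nor moduli of continuity. Let $u=U_{r-t}f$, with $U$ acting on $x_i$. For Lipschitz $\eta$, It\^o's formula gives
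\[
\D_t\eta=u_{x_i}(t,X_t^\pi),\qquad dK_t=\tfrac12u_{x_ix_i}d\langle B\rangle_t-G(u_{x_ix_i})dt .
\]
The first formula extends to all $\eta\in\Cy_\pi(s)$ by (\ref{Dcont}) and (\ref{kr}).

Now (i) follows from (\ref{kr}). Applying (\ref{kr}) to $f$ and its translates gives the first part of (ii). The second part holds because the modulus of $u$ is at most $\varpi_h(\eta)$. In case (iii), part (ii) gives $|u_{x_ix_i}|\le C\lambda\kappa_\pi(t,s)$. So $|K_s|\le C\lambda\sqrt N$ by (\ref{kappa}), and (iii) follows.
\end{proof}

\section{Type-II equations and their $M$-solutions}

Set $\Delta^*=\{(t,s):0\le t\le s\le T\}$. Assumption (H1) below is always in force. Assumption (H2) is used only in Theorem \ref{dense}.

\medskip
(H1) The map $g:\Delta^*\times\R^n\times\R^n\to\R^n$ is continuous and
\[
|g(t,s,y,z)-g(t,s,y',z')|\le L(|y-y'|+|z-z'|).
\]
Moreover, $\psi(t)\in L_G^2(\Omega_T;\R^n)$ for each $t$.

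\smallskip
(H2) We have $g=f(t,s,y)+a(t,s,z)$ with $f$ and $a$ continuous. There is $S_*<T$ such that, for $(t,s)\in\Delta^*$ with $s\ge S_*$, the map $a(t,s,\cdot)$ is a bijection of $\R^n$ with an $L$-Lipschitz inverse. The map $t\mapsto\psi(t)\in L_G^2$ is continuous.

\medskip
For example, the generator $A_1(t,s)y+A_2(t,s)z$ with continuous matrices satisfies these conditions if $A_2(t,T)$ is invertible for every $t$.

\begin{definition}\label{def}
A triple $(Y,Z,K)$ is an \emph{adapted $M$-solution} if the following conditions hold.
\begin{enumerate}
\item[(a)] $Y\in M_G^2$, and $s\mapsto Z(s,\cdot)I_{[0,s]}$ belongs to the Bochner space $L^1(0,T;M_G^2)$.
\item[(b)] For a.e.\ $t$, we have $Y(t)\in L_G^2(\Omega_t)$ and $Z(t,\cdot)\in H_G^1$, the components of $K(t,\cdot)$ are continuous nonincreasing $G$-martingales starting from $0$, and (\ref{M}) holds q.s.
\item[(c)] For every $P\in\mathcal P$, equation (\ref{eq}) holds $P$-a.s.\ for a.e.\ $t$.
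\end{enumerate}
\end{definition}

Under each $P$ we use jointly measurable versions. Condition (\ref{M}) says that $Z(s,t)=\D_tY(s)$ for $t\le s$. The remaining values of $Z$ and $K$ are then determined by (\ref{eq}), so we also call $Y$ itself an $M$-solution. Our model is the scalar equation with $g=z$ and $\psi=0$, which is solved by $Y$ as soon as
\begin{equation}\label{model}
Y(t)=\int_t^T\D_tY(s)\,ds .
\end{equation}

\begin{problem}
Do adapted $M$-solutions exist, and in which classes are they unique?
\end{problem}

\section{Existence and density of $M$-solutions}

\subsection{General free terms}

Let $\mathbb Z$ be the space of all $Z\in L^2(0,T;M_G^2)$ with $Z(s,t)=0$ for $t>s$. The next lemma says that the pairs which satisfy the $M$-condition are dense among all pairs.

\begin{lemma}\label{relax}
Let $S<T$, $Y\in M_G^2$, $Z\in\mathbb Z$ and $\varepsilon>0$. There is a pair $(Y',Z')\in M_G^2\times\mathbb Z$ within distance $\varepsilon$ of $(Y,Z)$ which agrees with $(Y,Z)$ for $s<S$ and satisfies
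\[
Y'(s)\in L_G^2(\Omega_s),\qquad Z'(s,\cdot)=\D Y'(s),\qquad S\le s<T.
\]
\end{lemma}

\begin{proof}
We treat each component separately. By density we may assume that there is a partition $S=s_0<\dots<s_J=T$ such that, for $s\in[s_i,s_{i+1})$,
\[
Y(s)=\eta\in Lip(\Omega_{s_i}),\qquad Z(s,\cdot)=\zeta\in M_G^0,\qquad \zeta=0\text{ after }s_i .
\]
Here $\eta$ and $\zeta$ depend only on $i$. Fix $i$, a constant $c>0$ and a width $0<w<s_{i+1}-s_i$. Let $\vartheta$ be the signal on $[s_i,s_i+w]$ with range $[s_i,s_{i+1}]$. Put
\[
\xi=c+\int_0^{s_i}\zeta_tdB_t,\qquad
\chi_s=\begin{cases}1,&s<s_i+w,\\(1-|s-\vartheta|/w)^+,&s\ge s_i+w,\end{cases}
\]
and define
\[
Y'(s)=\xi-(\xi-\eta)^+(1-\chi_s),\qquad s\in[s_i,s_{i+1}).
\]
This process is adapted and piecewise continuous in $L_G^2$.

For $t\ge s_i$ we have $\E_t[Y'(s)]=\xi-(\xi-\eta)^+(1-\E_t[\chi_s])$. By Lemma \ref{signal}, this process is continuous and nonincreasing, and it equals $\xi$ at $t=s_i$. Hence $\D Y'(s)=\zeta$.

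On the other hand, $Y'(s)-\eta=(\xi-\eta)^+\chi_s-(\xi-\eta)^-$ and $\int\chi_s^2ds\le3w$. Therefore
\[
\E\Bigl[\int_{s_i}^{s_{i+1}}|Y'(s)-\eta|^2ds\Bigr]\le3w\|(\xi-\eta)^+\|_2^2+T\|(\xi-\eta)^-\|_2^2 .
\]
The right side is arbitrarily small if we take first $c$ large and then $w$ small.
\end{proof}

\begin{theorem}\label{dense}
Suppose that (H1) and (H2) hold. Let $Y^0(t)\in L_G^4(\Omega_t;\R^n)$ depend continuously on $t\in[0,T]$, and let $\varepsilon>0$. Then there is an adapted $M$-solution such that
\[
Y=Y^0\text{ on }[0,T-\varepsilon],\qquad\|Y-Y^0\|\le\varepsilon,\qquad\int_0^T\E\Bigl[\int_0^s|Z(s,t)|^2dt\Bigr]ds<\infty .
\]
In particular, $M$-solutions exist and are dense in $M_G^2$.
\end{theorem}

\begin{proof}
For $Y\in M_G^2$ and $Z\in\mathbb Z$ define
\[
\Phi(Y)(t)=\E_t\Bigl[\psi(t)+\int_t^Tf(t,s,Y(s))ds\Bigr],\qquad \mathcal A(Z)(t)=\int_t^Ta(t,s,Z(s,t))ds .
\]
If $Y=Y'$ on $[0,T-\ell)$, then
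\begin{equation}\label{Phi}
\sup_t\|\Phi(Y)(t)-\Phi(Y')(t)\|_2\le L\sqrt\ell\,\|Y-Y'\| .
\end{equation}
The process $\Phi(Y)$ is mean-square continuous for $Y\in M_G^0$, and hence for all $Y$ by (\ref{Phi}). So it belongs to $M_G^2$. The process $\mathcal A(Z)$ is a Bochner integral in $M_G^2$. Thus the residual $\mathcal R(Y,Z)=Y-\Phi(Y)-\mathcal A(Z)$ is a Lipschitz map from $M_G^2\times\mathbb Z$ to $M_G^2$.

\textbf{Step 1.} We first reduce the residual without regard to the $M$-condition. Let $S=T-\ell\ge S_*$ and $r=\mathcal R(Y,Z)$. Put $\tilde Y=Y-rI_{[S,T]}$ and
\[
\tilde r=\mathcal R(\tilde Y,Z)=rI_{[0,S)}+\Phi(Y)-\Phi(\tilde Y).
\]
Define $\tilde Z\in\mathbb Z$ by
\[
a(t,s,\tilde Z(s,t))=a(t,s,Z(s,t))+\tilde r(t)/\ell\quad\text{for }t<S\le s,
\]
and $\tilde Z=Z$ elsewhere. Then $\mathcal R(\tilde Y,\tilde Z)=(\Phi(Y)-\Phi(\tilde Y))I_{[S,T]}$. By (\ref{Phi}) and (H2),
\begin{equation}\label{corr}
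\|\mathcal R(\tilde Y,\tilde Z)\|\le L\ell\|r\|,\quad\|\tilde Y-Y\|=\|rI_{[S,T]}\|,\quad\|\tilde Z-Z\|_{\mathbb Z}\le C\ell^{-1/2}\|r\|.
\end{equation}
Neither $Y(s)$ nor $Z(s,\cdot)$ has changed for $s<S$.

\textbf{Step 2.} Let $Z^0(s,\cdot)=\D Y^0(s)$, which belongs to $\mathbb Z$ by (\ref{Dcont}). Put $r^0=\mathcal R(Y^0,Z^0)$ and $\delta=\varepsilon/2$. Choose $\ell_0<\varepsilon\wedge(T-S_*)$ so small that
\[
L\ell_0\le1/8,\qquad L\ell_0\|r^0\|\le\delta/8,\qquad\|r^0I_{[T-\ell_0,T]}\|\le\delta .
\]
Let $\ell_k=2^{-k}\ell_0$. Given $(Y^k,Z^k)$, apply Step 1 and then Lemma \ref{relax}, both with $S=T-\ell_k$. Choose the accuracy in the lemma so that it changes each of $Y$, $Z$ and $\mathcal R$ by at most $4^{-k}\delta/8$. Call the result $(Y^{k+1},Z^{k+1})$. It satisfies the $M$-condition for every $s<T$.

By (\ref{corr}) and induction, $\|\mathcal R(Y^k,Z^k)\|\le4^{-k}\delta$ for $k\ge1$. Since $\sum_k\ell_k^{-1/2}4^{-k}<\infty$, the sequence converges in $M_G^2\times\mathbb Z$. Its limit satisfies $\mathcal R(Y,Z)=0$ and $\|Y-Y^0\|\le2\delta$. For each $s<T$ the pair $(Y^k(s),Z^k(s,\cdot))$ is eventually constant. So the limit satisfies (\ref{M}), and $Y=Y^0$ on $[0,T-\varepsilon]$.

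Finally, apply Theorem \ref{dec} to $\psi(t)+\int_t^Tf(t,s,Y(s))ds$. This defines $Z(t,\cdot)$ and the increments of $K(t,\cdot)$ on $[t,T]$, and the identity $\mathcal R(Y,Z)=0$ becomes (\ref{eq}). Density follows because the processes $Y^0$ are dense in $M_G^2$.
\end{proof}

\begin{remark}
Existence can fail without the invertibility in (H2). Take $n=1$ and $g=\alpha(t)\beta(s)z$, where $\alpha,\beta\ge0$ are continuous and are positive exactly on $J=(T/3,2T/3)$ and on $(2T/3,T]$, respectively. Let $\vartheta$ be the signal on $[0,T/3]$ with range $\bar J$. Then $\zeta_t=|t-\vartheta|^{-1/4}I_J(t)$ belongs to $M_G^2$. Put $\psi(t)=\beta(t)\int_0^T\zeta\,dB$.

An $M$-solution must equal $\psi$ after $2T/3$. Hence (\ref{eq}) gives
\[
E_P[Y(t)]\ge\alpha(t)E_P[\zeta_t]\int\beta^2ds\quad\text{for a.e.\ }t\in J.
\]
Taking the measures with constant rational variance, we get $\E[Y(t)]=\infty$ for a.e.\ $t\in J$. So there is no $M$-solution.
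\end{remark}

\subsection{Continuous solutions of the homogeneous equation}

Theorem \ref{dense} gives no bound on $\sup_t\E[|Y(t)|^2]$. The next result shows that neither such a bound nor continuity restores uniqueness.

\begin{theorem}\label{regular}
Let $n=1$, $g=z$ and $\psi=0$. Consider the $M$-solutions which have continuous paths and which, for every $p<\infty$, are continuous in $L_G^p$ and satisfy $\E[\sup_t|Y(t)|^p]<\infty$. These solutions are dense in $M_G^2$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Given $S<T$ and $0<\varepsilon\le1$, we construct a solution $\tilde Y\ge0$ of (\ref{model}) with the stated regularity. It will vanish on $[0,S]$, depend only on the increments of $B$ after $S$, and satisfy
\begin{equation}\label{seed}
\int_S^T\E[\tilde Y(s)]ds=1,\qquad\|\tilde Y\|\le C\varepsilon .
\end{equation}

Let $\tau_k=T-2^{-k}(T-S)$ for $k\ge0$. Let $W_k$ and $J_k$ be the first and second halves of $[\tau_k,\tau_{k+1}]$, and let $\vartheta_k$ be the signal on $W_k$ with range $J_k$. Choose a continuous $\beta_k\ge0$ supported in the interior of $J_k$, with $\int\beta_k=3$ and $\beta_k\le6/|J_k|$. For $t,x\in J_k$ put
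\[
\mu_k(t,x)=\beta_k(t)(1-|t-x|/w_k)^+,\qquad h_k(t,x)=\mu_k(t,x)\exp\int_t^{\tau_{k+1}}\mu_k(s,x)ds .
\]
Let $\mu_t=\mu_k(t,\vartheta_k)$ on $J_k$, and $\mu_t=0$ outside these intervals. Take the widths $w_k$ so small that $\int_{J_k}\mu_t^2dt\le2^{-k-1}\varepsilon^2$. Then
\[
M_t=\exp\Bigl(\int_0^t\mu\,dB-\frac12\int_0^t\mu^2d\langle B\rangle\Bigr)=1+\int_0^t\mu M\,dB
\]
satisfies $\E[\sup_tM_t^p]\le C_p$, and it is constant on each $W_k$.

Define
\[
c_k=\int_{J_k}\max_xh_k(s,x)ds\ge3,\qquad F_0=1,\qquad F_{k+1}=F_k/(1+c_k).
\]
Set $\tilde Y(t)=F_{k+1}h_k(t,\vartheta_k)M_t$ on $J_k$, and $\tilde Y=0$ elsewhere. Since $F_{k+1}h_k=O(2^{-k})$ uniformly, $\tilde Y$ has the stated regularity. Since $\tilde Y\le C\mu M$, we have $\|\tilde Y\|\le C\varepsilon$.

For $s\in J_l$ and $t\le s$, conditioning successively on $J_l$, $W_l$ and $[0,\tau_l]$ gives
\[
\E_t[\tilde Y(s)]=F_{l+1}M_t\E_t[h_l(s,\vartheta_l)].
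\]
By Lemma \ref{signal}, it follows that $\D_t\tilde Y(s)=\mu_t\E_t[\tilde Y(s)]$. Also $\sum_{l>k}F_{l+1}c_l=F_{k+1}$. So for $t\in J_k$,
\[
\int_t^T\D_t\tilde Y(s)ds=\mu_tM_tF_{k+1}\Bigl(1+\int_t^{\tau_{k+1}}h_k(s,\vartheta_k)ds\Bigr)=\tilde Y(t).
\]
For all other $t$ both sides vanish. Finally $\int\E[\tilde Y(s)]ds=\sum_lF_{l+1}c_l=1$, which proves (\ref{seed}).

\textbf{Step 2.} Consider the finite sums
\[
y(t)=\sum_i\eta_i\gamma_i(t)\cos\frac{B_t-B_{t_i}}R,\qquad\eta_i\in Lip(\Omega_{t_i}),\quad\gamma_i\in C_c^\infty(t_i,t_{i+1}),\quad R>0 .
\]
They are dense in $M_G^2$. Fix one, and choose $S<T$ after which it vanishes. Put
\[
r(t)=y(t)-\int_t^T\D_ty(s)ds .
\]
It\^o's formula for $R\gamma_i(t)\sin((B_t-B_{t_i})/R)$ shows that $\int y\,dB$ is bounded. By Lemma \ref{grad}(iii), $\int_0^s\D_ty(s)dB_t$ is bounded uniformly in $s$. The It\^o integral commutes with Bochner integrals in $M_G^2$. Hence, for a large constant $c$, the variable $\Xi=c+\int_0^Sr\,dB$ is bounded and nonnegative.

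Let $Y=y+\Xi\tilde Y$. By (\ref{rules}), $Y$ satisfies (\ref{model}) on $[S,T]$. For $t<S<s$, the same rules give $\D_tY(s)=\E[\tilde Y(s)]r(t)$. By (\ref{seed}), equation (\ref{model}) therefore holds on $[0,S]$ as well. Finally, $\|Y-y\|\le C\varepsilon\|\Xi\|_\infty$, and $\Xi$ does not depend on $\varepsilon$.
\end{proof}

\section{Well-posedness and the exact uniqueness criterion}

Put $\nm Y=\int_0^T\|Y(t)\|_\infty dt$. For a grid $\pi$ with $N$ cells, define
\begin{align*}
\Cy_\pi&=\{Y(t)=y(t,X_t^\pi):\ y\in L^1(0,T;BUC(\R^N;\R^n))\},\\
\mathcal F_\pi&=\{\psi(t)=\hat\psi(t,X_t^\pi,X_T^\pi):\ \hat\psi\in L^\infty(0,T;BUC(\R^{2N};\R^n))\}.
\end{align*}
The space $\Cy_\pi$ is complete for $\nm\cdot$, and both spaces grow when $\pi$ is refined. Let $d_N(Y)$ be the infimum of $\nm{Y-Y'}$ over $Y'\in\Cy_\pi$ and over all grids with at most $N$ cells. Define $d_N(\psi)$ in the same way with $\mathcal F_\pi$.

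\subsection{Well-posedness}

\begin{lemma}\label{gron}
Let $\pi$ have $N$ cells. Let $v,\beta\ge0$ be integrable and satisfy
\[
v(t)\le\beta(t)+\Lambda\int_t^T\kappa_\pi(t,s)v(s)ds\quad\text{for a.e.\ }t.
\]
Put $u(t)=\int_t^Tv\,ds$. Then, with $C=C(\Lambda,T)$,
\[
u(r)\le Ce^{C\sqrt{N(t-r)}}\Bigl(u(t)+\int_r^t\beta\,ds\Bigr),\qquad0\le r\le t\le T.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil C_1(1+\sqrt{N(t-r)})\rceil$. Cut $[r,t]$ into $m$ equal parts, and also cut it at every $\lceil N/m\rceil$-th grid point. This gives at most $2m$ intervals $J=(r',t')$. Each of them meets $\nu\le N/m+1$ cells, so $\nu|J|\le C_1^{-2}+T/C_1$. For $C_1$ large, (\ref{kappa}) yields
\begin{equation}\label{half}
\Lambda\int_{J\cap[0,s)}\kappa_\pi(\tau,s)d\tau\le\frac12\quad\text{for all }s.
\end{equation}
Integrating the hypothesis over $J$ gives $u(r')\le2(u(t')+\int_J\beta\,ds)$. Iteration over the intervals gives the factor $4^m$.
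\end{proof}

For $Y\in\Cy_\pi$, Lemma \ref{grad} and (\ref{kappa}) allow us to define, for a.e.\ $t$,
\begin{equation}\label{Tdef}
\T_\psi Y(t)=\E_t\Bigl[\psi(t)+\int_t^Tg(t,s,Y(s),\D_tY(s))ds\Bigr].
\end{equation}
Since $\kappa_\pi\ge T^{-1/2}$, there is $\Lambda$ independent of $\pi$ such that
\begin{equation}\label{Tlip}
\|\T_\psi Y(t)-\T_{\psi'}Y'(t)\|_\infty\le\|\psi(t)-\psi'(t)\|_\infty+\Lambda\int_t^T\kappa_\pi(t,s)\|Y(s)-Y'(s)\|_\infty ds .
\end{equation}

\begin{lemma}\label{limit}
Let $(\pi_j)$ be increasing grids with $O(2^j)$ cells, and let $Y_j\in\Cy_{\pi_j}$. Suppose that $\rho_j=\sum_{i\ge j}2^{i/2}\nm{Y-Y_i}$ is finite. Then $\T_\psi Y$ is well defined by (\ref{Tdef}), and
\begin{equation}\label{Tapp}
\nm{\T_\psi Y-\T_\psi Y_j}\le C\rho_j .
\end{equation}
If $Y$ is an $M$-solution, then $Y=\T_\psi Y$. If $\psi$ is bounded, the converse holds too.
\end{lemma}

\begin{proof}
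Put $Z_j(s,t)=\D_tY_j(s)$. Lemma \ref{grad}(i) on the grid $\pi_{j+1}$ and (\ref{kappa}) give
\[
\iint_{t<s}\|Z_{j+1}(s,t)-Z_j(s,t)\|_\infty dtds\le C2^{j/2}\nm{Y_{j+1}-Y_j}.
\]
So $Z_j(s,t)$ converges uniformly for a.e.\ $(s,t)$, and the limit satisfies $\iint\|Z-Z_j\|_\infty\le C\rho_j$. By (\ref{Dcont}), $Z(s,\cdot)$ is a version of $\D Y(s)$ for a.e.\ $s$. We use this version in (\ref{Tdef}). For a.e.\ $t$ the integral there is a bounded element of $L_G^2$, and (\ref{Tapp}) follows from (H1).

If $Y$ is an $M$-solution, all terms of (\ref{eq}) therefore lie in $L_G^1$ for a.e.\ $t$. By (\ref{count}), equation (\ref{eq}) holds q.s.\ for a.e.\ $t$. Move its last two terms to the left and apply $\E_t$. This gives $Y=\T_\psi Y$.

Conversely, let $Y=\T_\psi Y$ with $\psi$ bounded. Apply Theorem \ref{dec} to the variable in brackets in (\ref{Tdef}). This gives $Z(t,\cdot)$ and $K(t,\cdot)$ satisfying (\ref{eq}) and (\ref{M}). By (\ref{Dcont}), $s\mapsto\D Y(s)$ belongs to $L^1(0,T;M_G^2)$. Finally, $Y\in M_G^1$ and
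\[
|Y(t)|\le C+L\nm Y+L\int_t^T|Z(s,t)|ds .
\]
The right side belongs to $M_G^2$. So the truncations of $Y$ converge in $M_G^2$, and $Y\in M_G^2$.
\end{proof}

\begin{theorem}\label{wp}
Suppose that (H1) holds.
\begin{enumerate}
\item[(i)] Let $\pi$ have $N$ cells. For each $\psi\in\mathcal F_\pi$ there is exactly one $M$-solution $Y\in\Cy_\pi$. With $C$ independent of $\pi$, the solutions for $\psi,\psi'\in\mathcal F_\pi$ satisfy
\begin{equation}\label{stab}
\nm{Y-Y'}\le Ce^{C\sqrt N}\nm{\psi-\psi'}.
\end{equation}
\item[(ii)] Let $\psi$ be bounded, with $d_N(\psi)=O(e^{-c\sqrt N})$ for every $c>0$. Then there is exactly one $M$-solution with $d_N(Y)=O(e^{-c\sqrt N})$ for every $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first check that $\T_\psi$ maps $\Cy_\pi$ into itself. Write $\D_tY(s)=z(s,t,X_t^\pi)$ and $X_{t,s}=X_s^\pi-X_t^\pi$. By independence of increments, $\T_\psi Y(t)$ is the value at $x=X_t^\pi$ of
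\[
\E\Bigl[\hat\psi(t,x,x+X_{t,T})+\int_t^Tg\bigl(t,s,y(s,x+X_{t,s}),z(s,t,x)\bigr)ds\Bigr].
\]
Suppose that $y$ and $\hat\psi$ are continuous in time. By (\ref{kr}) and the strong continuity of $U$, the function $z(s,t,\cdot)\in BUC$ is continuous in $(s,t)$ for $t<s$ and $t\notin\pi$. So on each open cell the displayed function is continuous in $t$ with values in $BUC$. Its norm is integrable by (\ref{Tlip}) and (\ref{kappa}). The general case follows from the same two estimates by approximating $y$ and $\hat\psi$ in $L^1$.

Partition $[0,T]$ into intervals $J$ satisfying (\ref{half}). If $Y$ is given to the right of $J$, then by (\ref{Tlip}) the map $\T_\psi$ is a contraction in the restriction of $Y$ to $J$. Proceeding from right to left, we get a unique fixed point in $\Cy_\pi$. By Lemma \ref{limit} it is the unique $M$-solution in $\Cy_\pi$. Lemma \ref{gron} gives (\ref{stab}).

(ii) By taking unions, choose increasing grids $\pi_j$ with at most $2^{j+1}$ cells and $\psi_j\in\mathcal F_{\pi_j}$ such that $\nm{\psi-\psi_j}=O(e^{-c2^{j/2}})$ for every $c$. Let $Y_j$ be the corresponding solutions from (i). By (\ref{stab}) on $\pi_{j+1}$, they converge to a process $Y$ with $\nm{Y-Y_j}=O(e^{-c2^{j/2}})$ for every $c$. By (\ref{Tlip}) and (\ref{Tapp}), $Y=\T_\psi Y$. So $Y$ is an $M$-solution. Uniqueness is the case $\omega(N)=2\sqrt N$ of Theorem \ref{exact}, whose proof does not use (ii).
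\end{proof}

\subsection{The criterion and its sufficiency}

Let $\omega:\mathbb N\to[0,\infty)$ be nondecreasing, with $\omega(N)\ge2\log N$. Define
\[
\mathcal U_\omega=\{Y:\ d_N(Y)=O(e^{-\omega(N)})\}.
\]
By monotonicity, condition (\ref{crit}) is equivalent to $\sum_j2^{-j}\omega(2^j)^2=\infty$.

\begin{theorem}\label{exact}
(i) If (\ref{crit}) holds, then for every $(\psi,g)$ satisfying (H1) there is at most one $M$-solution in $\mathcal U_\omega$.

(ii) If (\ref{crit}) fails, then the scalar equation with $g=z$ and $\psi=0$ has a nonzero $M$-solution $Y\in\mathcal U_\omega$. This solution is bounded, and $\|Y(t)\|_\infty\to0$ as $t\to T$.
\end{theorem}

\begin{proof}[Proof of (i)]
Let $Y,Y'\in\mathcal U_\omega$ be $M$-solutions, and put $\omega_j=\omega(2^j)/2$. By taking unions, choose increasing grids $\pi_j$ with at most $2^{j+2}$ cells and $Y_j,Y_j'\in\Cy_{\pi_j}$ such that
\[
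\nm{Y-Y_j}+\nm{Y'-Y'_j}\le Ce^{-2\omega_j}.
\]
Since $e^{-\omega_i}\le2^{-i}$, Lemma \ref{limit} applies to both solutions with $\rho_j\le Ce^{-\omega_j}$.

Let $v(t)=\|Y(t)-Y'(t)\|_\infty$ and $u(t)=\int_t^Tv\,ds$. Combining (\ref{Tapp}), (\ref{Tlip}) for $Y_j,Y_j'$, and (\ref{kappa}), we obtain
\[
v(t)\le\beta_j(t)+\Lambda\int_t^T\kappa_{\pi_j}(t,s)v(s)ds,\qquad\int_0^T\beta_jdt\le\delta_j:=C_1e^{-\omega_j}.
\]
By Lemma \ref{gron}, there is $C_2\ge1$ independent of $j$ such that
\[
u(t-\ell)\le C_2e^{C_2\sqrt{2^j\ell}}(u(t)+\delta_j).
\]
Set
\[
\ell_j=C_2^{-2}2^{-j}\bigl((\omega_j-\omega_{j-1}-\log(2C_2))^+\bigr)^2 .
\]
Then
\begin{equation}\label{step}
u(t)\le\delta_j\quad\Longrightarrow\quad u((t-\ell_j)^+)\le\delta_{j-1}.
\end{equation}
When $\ell_j=0$, this holds simply because $\delta_j\le\delta_{j-1}$.

We claim that $\sum_j\ell_j=\infty$. Otherwise the sequence $2^{-j/2}(\omega_j-\omega_{j-1})$ is square summable. Its convolution with $(2^{-j/2})_{j\ge0}$ is $2^{-j/2}(\omega_j-\omega_0)$, which is then square summable too. This contradicts (\ref{crit}).

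Given $j$, choose $J$ with $\ell_{j+1}+\dots+\ell_J\ge T$. Start from $u(T)=0\le\delta_J$ and apply (\ref{step}) repeatedly. This gives $u(0)\le\delta_j$. Letting $j\to\infty$, we conclude that $Y=Y'$.
\end{proof}

\subsection{Necessity of the criterion}

We now construct a cylinder variable which gives a fixed amplification with $2m$ cells in a time of order $1/m$. Let $\phi(x)=(x\vee0)\wedge1$. The function $U_\tau\phi$ is nondecreasing, $1$-Lipschitz and nonconstant. Hence
\[
c_0=\int_0^1\E[(\partial_xU_{1-r}\phi)(B_r)]dr\in(0,1].
\]
Put $\theta_*=c_0/4$ and $b=64/c_0^2$.

\begin{lemma}\label{stage}
For all large $m$ there are a grid $\pi$ of $[0,\ell]$ with $2m$ cells, where $\ell=m^{-2}+b^2/m$, and a Lipschitz variable $\xi\in\Cy_\pi(\ell)$ with $1\le\xi\le2$, such that the following holds. For $\theta\in[0,\theta_*]$, let $y=y^\theta\in\Cy_\pi$ solve
\begin{equation}\label{local}
y(t)=\D_t\xi+\theta\,\D_t(-\xi)+\int_t^\ell\D_ty(s)ds,
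\end{equation}
and set
\[
p^+(\theta)=\E[\xi]+\int_0^\ell\E[y(s)]^+ds,\qquad p^-(\theta)=\theta\,\El[\xi]+\int_0^\ell\E[y(s)]^-ds .
\]
Then $p^\pm$ are continuous and, with $C$ independent of $m$ and $\theta$,
\[
p^+\ge4/\theta_*\ge16,\qquad0\le p^-\le4,\qquad1\le\nm y\le4b+1,\qquad\|y(t)\|_\infty\le Cm^3 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Divide $W=[0,m^{-2}]$ into $m$ equal cells. Divide the rest of $[0,\ell]$ into $m$ cells $J_1,\dots,J_m$ of length $w=b^2/m^2$.

Let $q=\lceil\log_2m\rceil$, and choose $q$ disjoint groups of $\lfloor m/q\rfloor$ cells of $W$. Let $\hat\sigma_i$ be $m^{3/2}$ times the root mean square of the increments of $B$ over the $i$-th group. Fix Lipschitz functions $h_0,h_1:\R\to[0,1]$ with disjoint supports, equal to $1$ near $\us$ and near $\os$, respectively. If $j_1,\dots,j_q$ are the binary digits of $j-1$, put
\[
\chi_j=\prod_{i=1}^qh_{j_i}(\hat\sigma_i),\qquad 1\le j\le m .
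\]
On each path at most one $\chi_j$ is nonzero. Consider the deterministic volatility which equals $\us$ or $\os$ on the $i$-th group according as $j_i=0$ or $1$. Under its law, Chebyshev's inequality gives $P(\chi_j\ne1)\le Cq^2/m$. Thus, for large $m$,
\begin{equation}\label{chi}
\E[\chi_j]\ge\frac12\ \text{ for every }j,\qquad\sum_{j=1}^m\El[\chi_j]\le1 .
\end{equation}
Let $\Delta_j$ be the increment of $B$ over $J_j$, and define
\[
\xi=1+\sum_{j=1}^m\chi_j\,\phi(\Delta_j/\sqrt w).
\]
Then $1\le\xi\le2$ and $\varpi_h(\xi)\le Cm^3h$. In particular $\D(\pm\xi)$ is bounded. By Theorem \ref{wp}(i), equation (\ref{local}) has a unique solution, and it depends continuously on $\theta$.

\textbf{Step 2.} We compute $y$ on the cells $J_j$. For small $w$, estimate (\ref{kr}) and the contraction principle give a solution $v\in L^\infty(0,1;BUC(\R))$ of
\[
v(r)=\partial_xU_{1-r}\phi+\theta\,\partial_xU_{1-r}(-\phi)+\sqrt w\int_r^1\partial_xU_{r'-r}v(r')dr' .
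\]
It satisfies $|v|\le4$ and $|v(r)-\partial_xU_{1-r}\phi|\le\theta_*+C\sqrt w\le c_0/2$. Let $s_j$ be the left end of $J_j$. We claim that
\begin{equation}\label{slot}
y(s_j+rw)=\chi_jw^{-1/2}v\bigl(r,(B_{s_j+rw}-B_{s_j})/\sqrt w\bigr),\qquad0<r<1 .
\end{equation}
Indeed, let $t\in J_j$. The $\chi_l$ are nonnegative, have disjoint supports and are known at the end of $W$. So $\D_t(\pm\xi)=\chi_j\D_t(\pm\phi(\Delta_j/\sqrt w))$. For the process (\ref{slot}) we also have $\D_ty(s)=0$ when $s\in J_l$ with $l>j$. By (\ref{rules}) and scaling, (\ref{local}) on $J_j$ reduces to the equation for $v$. The claim follows from uniqueness in the backward construction of Theorem \ref{wp}(i).

Put $\bar v(r)=\E[v(r,B_r)]$. Then $\int_0^1\bar v^+dr\ge c_0/2$, and by independence
\[
\E[y(s_j+rw)]=w^{-1/2}\bigl(\E[\chi_j]\bar v(r)^+-\El[\chi_j]\bar v(r)^-\bigr).
\]
Since $m\sqrt w=b$, we get from (\ref{chi}) that
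\begin{equation}\label{slots}
\int_{m^{-2}}^\ell\E[y]^+ds\ge\frac{bc_0}4=\frac4{\theta_*},\qquad\int_{m^{-2}}^\ell\E[y]^-ds\le4\sqrt w,\qquad\int_{m^{-2}}^\ell\|y\|_\infty ds\le4b .
\end{equation}

\textbf{Step 3.} On $W$, Lemma \ref{grad}(i) and (\ref{kappa}) give
\[
\nm{yI_W}\le Cm^{-1/2}(4+4b+\nm{yI_W}).
\]
Thus $\nm{yI_W}\le1$ for large $m$. Together with (\ref{slots}), this proves the bounds on $p^\pm$ and $\nm y$.

For the last bound, Lemma \ref{grad}(ii) gives
\[
\varpi_h(y(t))\le Cm^3h\,\kappa_\pi(t,\ell)+C\int_t^\ell\kappa_\pi(t,s)\varpi_h(y(s))ds .
\]
The product $2m\ell$ is bounded. So (\ref{kappa}) and Lemma \ref{gron} yield $\int_0^\ell\varpi_h(y(s))ds\le Cm^3h$. By the second part of Lemma \ref{grad}(ii) and Fatou's lemma, every term on the right of (\ref{local}) is bounded by $Cm^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(ii)]
\textbf{Step 1.} We call a time-shifted copy of the construction in Lemma \ref{stage} a stage. Put
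\[
k_j=\lceil\omega(2^{j+1})+2^{j/4}\rceil,\qquad m_j=\lfloor2^{j-2}/k_j\rfloor .
\]
By assumption $\sum_j2^{-j}k_j^2<\infty$, and so $m_j\to\infty$. For $j\ge j_0$, let the $j$-th block consist of $k_j$ stages with $m=m_j$. This block has at most $2^{j-1}$ cells and length at most $C2^{-j}k_j^2$. For large $j_0$ the total length of the blocks is less than $T$.

Place the blocks one after another so that they accumulate at $T$. Number all stages consecutively as $I_k=[\tau_k,\tau_{k+1})$, $k\ge1$. Let $\xi_k$, $y_k^\theta$ and $p_k^\pm$ be the objects of Lemma \ref{stage}, built from the increments of $B$ on $I_k$.

Each $p_k^-/p_k^+$ is a continuous map of $[0,\theta_*]$ into itself. By compactness and a diagonal argument, there is a sequence $(\theta_k)$ in $[0,\theta_*]$ with
\begin{equation}\label{theta}
\theta_{k-1}=p_k^-(\theta_k)/p_k^+(\theta_k),\qquad k\ge2 .
\end{equation}
Set
\[
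F_1=1,\qquad F_k=F_{k-1}/p_k^+(\theta_k),\qquad\Xi_k=\xi_1\cdots\xi_{k-1},\qquad y_k=y_k^{\theta_k}.
\]
Define $Y=0$ on $[0,\tau_1)$ and
\[
Y(t)=F_k\Xi_ky_k(t),\qquad t\in I_k .
\]
Note that $F_k\le16^{1-k}$ and $F_k\Xi_k\le8^{1-k}$.

\textbf{Step 2.} We verify (\ref{model}). For $s\ge\tau_k$, the variable $Y(s)/\Xi_k$ depends only on the increments after $\tau_k$. Let $a_k(s)$ be its $G$-expectation, and put $A_k^\pm=\int_{\tau_k}^Ta_k(s)^\pm ds$. By independence,
\[
a_k(s)=\begin{cases}F_k\E[y_k(s)],&s\in I_k,\\ \E[\xi_k]a_{k+1}(s)^+-\El[\xi_k]a_{k+1}(s)^-,&s\ge\tau_{k+1}.\end{cases}
\]
Comparing with the definitions of $p_k^\pm$, $F_k$ and $\theta_k$, we find for $k\ge2$ that
\begin{equation}\label{defect}
\begin{aligned}
A_k^+-F_{k-1}&=\E[\xi_k]\,(A_{k+1}^+-F_k),\\
A_k^--\theta_{k-1}F_{k-1}&=\El[\xi_k]\,(A_{k+1}^--\theta_kF_k).
\end{aligned}
\end{equation}
The factors $\E[\xi_k]$ and $\El[\xi_k]$ lie in $[1,2]$. The differences are $O(16^{-k})$, because $A_k^\pm\le(4b+1)\sum_{l\ge k}2^{l-k}F_l$. Iterating (\ref{defect}) shows that all the differences vanish. Thus $A_{k+1}^+=F_k$ and $A_{k+1}^-=\theta_kF_k$ for $k\ge1$.

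Let $t\in I_k$. For $s\ge\tau_{k+1}$ we have $\E_{\tau_{k+1}}[Y(s)]=\Xi_k\xi_ka_{k+1}(s)$. So by (\ref{rules}),
\[
\D_tY(s)=\Xi_k\bigl(a_{k+1}(s)^+\D_t\xi_k+a_{k+1}(s)^-\D_t(-\xi_k)\bigr).
\]
Using (\ref{local}), we conclude that
\[
\int_t^T\D_tY(s)ds=F_k\Xi_k\Bigl(\D_t\xi_k+\theta_k\D_t(-\xi_k)+\int_t^{\tau_{k+1}}\D_ty_k(s)ds\Bigr)=Y(t).
\]
For $t<\tau_1$ both sides vanish. Also $Y\ne0$, since $\nm{y_1}\ge1$.

\textbf{Step 3.} A stage in block $j>j_0$ has index $k>k_{j-1}\ge2^{(j-1)/4}$. On this stage $\|Y(t)\|_\infty\le C8^{-k}2^{3j}$. So $Y$ is bounded and tends uniformly to zero at $T$. Hence $Y\in M_G^2$, and by (\ref{Dcont}) it is an $M$-solution.

Let $2^j\le N<2^{j+1}$ with $j\ge j_0$. The process which equals $Y$ up to the end of block $j$ and vanishes afterwards belongs to $\Cy_\pi$ for a grid with at most $2^j$ cells. Therefore
\[
d_N(Y)\le C\sum_{k>k_j}8^{-k}\le Ce^{-\omega(2^{j+1})}\le Ce^{-\omega(N)}.
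\]
Thus $Y\in\mathcal U_\omega$.
\end{proof}

A finite chain of stages shows that the exponent in (\ref{stab}) has the right order.

\begin{theorem}\label{lower}
Let $n=1$ and $g=z$. There is $c>0$ with the following property. For all large $N$ there are a grid $\pi$ with at most $N$ cells and $\psi\in\mathcal F_\pi$ such that $\nm\psi\le e^{-c\sqrt N}$, while the $M$-solution $Y\in\Cy_\pi$ satisfies $\nm Y\ge1$.
\end{theor
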